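\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Fix}{Fix}

\title[A short convergence proof for an inertial algorithm]
{A short proof of strong convergence for an inertial self-adaptive
algorithm for split feasibility and fixed point problems of
demicontractive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Berinde's strong convergence
theorem for an inertial self-adaptive algorithm that solves a split
feasibility problem over the fixed point set of a demicontractive mapping.
The proof examines only those steps at which the error fails to contract.
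It needs neither a preliminary bound on the iterates nor a convergence
lemma for real sequences. The original proof uses two restrictions on the
parameters that are missing from its statement. We make both explicit,
weaken one of them, and show by examples that neither can be deleted.
\end{abstract}
\maketitle

\section{Introduction}

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert
spaces, together with nonempty closed convex sets $C\subset H_1$ and
$Q\subset H_2$. The associated split feasibility problem has the solution
set
$$
SFP(C,Q):=\{x\in C: Ax\in Q\}.
$$
Byrne's $(CQ)$ algorithm \cite{Byrne} looks for a point of this set by
taking projected gradient steps for the function
\begin{equation}\label{f}
f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax,
\end{equation}
where $P_Q$ is the metric projection onto $Q$. Its admissible step sizes
depend on $\|A\|$. L\'opez et al. \cite{Lopez} removed this dependence by
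using, at a point $x$, the step size $\rho f(x)/\|\nabla f(x)\|^2$ with
$0<\rho<4$.

Qin and Wang \cite{Qin} required the solution to be also a fixed point of a
nonexpansive mapping $T$. Given a contraction $g$, their viscosity
algorithm converges strongly to the point $x^*$ of
$$
\Omega:=\Fix(T)\cap SFP(C,Q)
$$
that satisfies the variational inequality
\begin{equation}\label{vi}
\langle g(x^*)-x^*,z-x^*\rangle\le 0\quad\text{for all } z\in\Omega .
\end{equation}
Kraikaew and Saejung \cite{KS} simplified the proof and relaxed the
assumptions. Wang et al. \cite{Wang} introduced inertia and self-adaptive
step sizes into the scheme, and allowed $T$ to be quasi-nonexpansive.
Berinde \cite[Theorem 1]{Ber} then reached demicontractive mappings by
replacing $T$ with $T_\lambda=(1-\lambda)I+\lambda T$.

The proof in \cite{Ber}, which is modelled on that in \cite{Wang}, has
several stages. It bounds the iterates by induction, derives two different
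recursions for the squared error, relates them along subsequences, and
finally invokes a lemma of He and Yang \cite{HY} on real sequences. One may
instead apply the theorem of \cite{Wang} to $T_\lambda$, which is
quasi-nonexpansive for small $\lambda$ (see \cite{BerLem}), but this only
moves the work to \cite{Wang}. In the same way, short proofs for related
schemes, such as those of Aoyama \cite{Aoyama}, rest on general convergence
theorems; see \cite{AK} for the viscosity case. The customary tools in this
area are the sequence lemmas of Xu \cite{Xu} and Maing\'e \cite{Mainge},
and their descendants \cite{SY,HY,BGBS}. This suggests the following.
\medskip

{\bf Question.} Can the theorem in \cite{Ber} be obtained directly from a
single recursion for the squared error, with no such lemma and no prior
bound on the iterates?
\medskip

We show that it can. Let $d_n$ be the distance from the $n$th iterate to
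$x^*$, let $c$ be the contraction constant of $g$, and let $\alpha_n$ be
the weight of $g$ in the algorithm. We discard all the steps for which
$$
d_{n+1}^2\le\bigl(1-(1-c)\alpha_n\bigr)d_n^2 .
$$
At the remaining steps one inequality, \eqref{key} below, shows in turn
that the iterates are bounded, that the residuals tend to zero, and that
$d_n$ tends to zero. The discarded steps do not increase the error, so this
proves the theorem. Sorting the steps by the behaviour of the error is an
idea of Maing\'e \cite{Mainge}; Remark \ref{credit} explains what we change
in it.

The statement in \cite{Ber} has to be read together with its proof. The
displayed algorithm contains misprints, and two restrictions used in the
proof are omitted from the statement, which is false without them. Theorem
\ref{main} concerns the algorithm actually analysed in \cite{Ber}, under
hypotheses weaker than those used there. Details are in Remark
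\ref{reading} and Section \ref{examples}.

\section{Preliminaries}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and
$\Fix(T)$ for the set of fixed points of $T$.

\begin{defn}
Let $T,g:H_1\to H_1$, $k\in[0,1)$ and $c\in(0,1)$.

1) $T$ is \emph{$k$-demicontractive} if $\Fix(T)\ne\emptyset$ and
\begin{equation}\label{demi}
\|Tu-p\|^2\le\|u-p\|^2+k\|u-Tu\|^2\qquad(u\in H_1,\ p\in\Fix(T)).
\end{equation}
When $k=0$, it is called \emph{quasi-nonexpansive}.

2) $I-T$ is \emph{demiclosed at zero} if $u_n\rightharpoonup z$ and
$u_n-Tu_n\to0$ imply $Tz=z$.

3) $g$ is a \emph{$c$-contraction} if $\|g(u)-g(v)\|\le c\|u-v\|$ for all
$u,v\in H_1$. (Requiring $c>0$ loses nothing, since $c$ can be increased.)
\end{defn}

Apart from Banach's contraction principle, we use only the following
textbook facts about Hilbert spaces \cite{BC}. Bounded sequences have
weakly convergent subsequences, bounded linear operators preserve weak
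convergence, and closed convex sets are weakly closed. The projection $P_K$
onto a nonempty closed convex set $K$ is nonexpansive, and a point $z\in K$
equals $P_Kx$ exactly when
\begin{equation}\label{P1}
\langle x-z,p-z\rangle\le0\quad\text{for all }p\in K .
\end{equation}
Consequently,
\begin{equation}\label{P2}
\|P_Kx-p\|^2\le\|x-p\|^2-\|x-P_Kx\|^2\quad\text{for all }p\in K .
\end{equation}

From now on $T$ is $k$-demicontractive and $\Omega\neq\emptyset$. The
algorithm moves in the two directions
$$
a(u):=\frac{4f(u)}{\|\nabla f(u)\|^2}\,\nabla f(u),\qquad
b(u):=(1-k)(u-Tu),
$$
where $a(u):=0$ if $\nabla f(u)=0$. With this scaling, the usual estimates
for them (see \cite{Lopez} and \cite{BerLem}, respectively) take the same
form.

\begin{lem}\label{L1}
The set $\Omega$ is closed and convex. For $u\in H_1$ and $p\in\Omega$ we
have $4f(u)=\|a(u)\|\,\|\nabla f(u)\|$ and
\begin{equation}\label{ab}
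2\langle a(u),u-p\rangle\ge\|a(u)\|^2,\qquad
2\langle b(u),u-p\rangle\ge\|b(u)\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $Ap\in Q$, \eqref{P1} gives
$$
\langle\nabla f(u),u-p\rangle=\langle Au-P_QAu,Au-Ap\rangle
\ge\|Au-P_QAu\|^2=2f(u).
$$
This yields the first inequality in \eqref{ab}. It also shows that $f(u)=0$
whenever $\nabla f(u)=0$, so the formula for $4f(u)$ always holds.

Expanding $\|(u-p)-(u-Tu)\|^2$ in \eqref{demi} gives the second inequality,
for every $p\in\Fix(T)$. Conversely, a point $p$ that satisfies it for all
$u$ is fixed by $T$: take $u=p$. Thus $\Fix(T)$ is defined by a family of
continuous affine inequalities in $p$. Hence it is closed and convex, and
so is $\Omega=\Fix(T)\cap C\cap A^{-1}(Q)$.
\end{proof}

\section{Main results}

Fix $\theta\ge0$, $\lambda>0$ and sequences $\varepsilon_n\ge0$,
$\rho_n\in(0,4)$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$. Recall
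that $T_\lambda=(1-\lambda)I+\lambda T$.
\medskip

{\bf Algorithm 1.}

{\bf Step 1.} Choose $x_0,x_1\in H_1$.

{\bf Step 2.} For $n=1,2,\dots$, compute
\begin{equation}\label{alg}
\begin{cases}
u_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\delta_n)\bigl(u_n-\tau_n\nabla f(u_n)\bigr)+\delta_nT_\lambda u_n,\\
y_n=P_Cw_n,\\
x_{n+1}=\alpha_ng(x_n)+\beta_nu_n+\gamma_ny_n,
\end{cases}
\end{equation}
where
$$
\theta_n=\min\Bigl\{\theta,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Bigr\},
\qquad \tau_n=\frac{\rho_nf(u_n)}{\|\nabla f(u_n)\|^2},
$$
with $\theta_n=\theta$ if $x_n=x_{n-1}$, and $\tau_n=0$ if
$\nabla f(u_n)=0$.
\medskip

The parameters are subject to the following conditions:
\begin{itemize}
\item[$(c_1)$] $\limsup\beta_n<1$;
\item[$(c_2)$] $\varepsilon_n/\alpha_n\to0$;
\item[$(c_3)$] $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[$(c_4)$] $0<\liminf\delta_n\le\limsup\delta_n<1$;
\item[$(c_5)$] $\alpha_n+\beta_n+\gamma_n=1$;
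\item[$(c_6)$] $\lambda<1-k$ and $\alpha_n/\rho_n\to0$.
\end{itemize}

\begin{remark}\label{reading}
Conditions $(c_1)$--$(c_5)$ are those of \cite{Ber}. In addition, the proof
of Lemma 6 there takes $\lambda<1-k$, and the proof of Lemma 7 cancels the
factor $\rho_n(4-\rho_n)$ from a limit, which presupposes
$\liminf\rho_n(4-\rho_n)>0$. Condition $(c_6)$ is weaker than these two
requirements.

Our formulas for $y_n$ and $\tau_n$ are the ones used in the proofs of
those two lemmas. In the displayed algorithm of \cite{Ber}, the brackets in
$y_n$ are misplaced and $\tau_n$ is misprinted as
$\rho_nf(x_n)/\|f(u_n)\|^2$. That algorithm also stops when
$\nabla f(u_n)=0$. This test only certifies that $Au_n\in Q$, so we
continue with $\tau_n=0$; runs that never stop are unaffected.
\end{remark}

In terms of $a_n:=a(u_n)$ and $b_n:=b(u_n)$, the second line of \eqref{alg}
reads
\begin{equation}\label{w}
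w_n=u_n-s_na_n-t_nb_n,\qquad
s_n:=\frac{(1-\delta_n)\rho_n}{4},\quad t_n:=\frac{\delta_n\lambda}{1-k}.
\end{equation}
Put $\mu_n:=s_nt_n(1-s_n-t_n)$. We have
$1-s_n-t_n\ge\delta_n\bigl(1-\frac{\lambda}{1-k}\bigr)>0$, so our
conditions give $\liminf\gamma_n\mu_n/\rho_n>0$. Therefore
\begin{equation}\label{par}
s_n+t_n<1\quad\text{and}\quad\frac{\gamma_n\mu_n}{\alpha_n}\to\infty .
\end{equation}
We measure the violation of all three constraints by one residual,
$$
R_n:=\|a_n\|^2+\|b_n\|^2+\|w_n-y_n\|^2 .
$$

\begin{lem}\label{L2}
$(i)$ For $p\in\Omega$ and $n\ge1$,
$$
\|y_n-p\|^2\le\|u_n-p\|^2-\mu_nR_n .
$$

$(ii)$ Suppose that, along an infinite set $J$ of indices, $u_n$ is bounded
and $R_n\to0$. Then $y_n-u_n\to0$ along $J$, and every weak subsequential
limit of $\{u_n\}_{n\in J}$ belongs to $\Omega$.
\end{lem}

\begin{proof}
$(i)$ Convexity of $\|\cdot\|^2$ gives
$$
\|s_na_n+t_nb_n\|^2\le(s_n+t_n)\bigl(s_n\|a_n\|^2+t_n\|b_n\|^2\bigr).
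$$
Expanding the square by \eqref{w} and using \eqref{ab}, we get
$$
\|w_n-p\|^2\le\|u_n-p\|^2-(1-s_n-t_n)\bigl(s_n\|a_n\|^2+t_n\|b_n\|^2\bigr).
$$
Now apply \eqref{P2} to $y_n=P_Cw_n$, and note that all three factors of
$\mu_n$ lie in $(0,1)$.

$(ii)$ All limits are taken along $J$. We have $u_n-Tu_n=b_n/(1-k)\to0$ and
$y_n-u_n=(y_n-w_n)-s_na_n-t_nb_n\to0$. Moreover, $\nabla f(u_n)$ is bounded
by \eqref{f}, so Lemma \ref{L1} gives
$$
2\|Au_n-P_QAu_n\|^2=\|a_n\|\,\|\nabla f(u_n)\|\to0 .
$$
Let $u_n\rightharpoonup z$ along a subsequence. Then $Tz=z$ by
demiclosedness. Along the same subsequence $y_n\rightharpoonup z$ and
$P_QAu_n\rightharpoonup Az$, whence $z\in C$ and $Az\in Q$.
\end{proof}

\begin{theorem}\label{main}
Assume that $T:H_1\to H_1$ is $k$-demicontractive, $I-T$ is demiclosed at
zero, $g:H_1\to H_1$ is a $c$-contraction, and
$\Omega=\Fix(T)\cap SFP(C,Q)$ is nonempty. Then \eqref{vi} has exactly one
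solution $x^*\in\Omega$ and, under $(c_1)$--$(c_6)$, the iterates $x_n$ of
Algorithm 1 converge strongly to $x^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{L1} and \eqref{P1}, the solutions of \eqref{vi} in $\Omega$
are the fixed points of the contraction $P_\Omega\circ g$. So there is
exactly one, $x^*$. Put
$$
h:=g(x^*)-x^*,\qquad d_n:=\|x_n-x^*\|.
$$
The choice of $\theta_n$ ensures $\|u_n-x_n\|\le\varepsilon_n$, so that
$\|y_n-x^*\|\le\|u_n-x^*\|\le d_n+\varepsilon_n$. By $(c_5)$,
\begin{equation}\label{id}
x_{n+1}-x^*-\alpha_nh
=\alpha_n\bigl(g(x_n)-g(x^*)\bigr)+\beta_n(u_n-x^*)+\gamma_n(y_n-x^*).
\end{equation}
The triangle inequality gives
\begin{equation}\label{lin}
d_{n+1}\le d_n+\varepsilon_n+\alpha_n\|h\| .
\end{equation}
Next take squared norms in \eqref{id}. On the left, drop the term
$\alpha_n^2\|h\|^2$. On the right, use convexity of $\|\cdot\|^2$ and Lemma
\ref{L2}$(i)$. The result is
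\begin{equation}\label{sq}
\begin{split}
d_{n+1}^2\le{}&\alpha_nc^2d_n^2+(1-\alpha_n)(d_n+\varepsilon_n)^2
-\gamma_n\mu_nR_n\\
&+2\alpha_n\langle h,x_{n+1}-x^*\rangle .
\end{split}
\end{equation}

Consider the set of steps that fail to contract,
$$
J:=\bigl\{n\ge1:\ d_{n+1}^2>\bigl(1-(1-c)\alpha_n\bigr)d_n^2\bigr\}.
$$
If $J$ is finite, then $d_{n+1}^2\le e^{-(1-c)\alpha_n}d_n^2$ for all large
$n$, and $d_n\to0$ because $\sum\alpha_n=\infty$. So let $J$ be infinite.
For $n\in J$, insert the defining inequality of $J$ into \eqref{sq} and
divide by $\alpha_n$:
\begin{equation}\label{key}
c(1-c)\,d_n^2+\frac{\gamma_n\mu_n}{\alpha_n}R_n
\le2\langle h,x_{n+1}-x^*\rangle
+\frac{\varepsilon_n}{\alpha_n}(2d_n+\varepsilon_n).
\end{equation}

By \eqref{lin} and $(c_2)$, the right side of \eqref{key} is at most
$M(1+d_n)$ for some constant $M$. The left side is at least $c(1-c)d_n^2$.
Hence $d_n$ is bounded on $J$, and so are $u_n$, $g(x_n)$ and $x_{n+1}$.

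The right side of \eqref{key} is therefore bounded on $J$, and \eqref{par}
forces $R_n\to0$ along $J$. By Lemma \ref{L2}$(ii)$,
$$
x_{n+1}-u_n=\alpha_n\bigl(g(x_n)-u_n\bigr)+\gamma_n(y_n-u_n)\to0
\quad\text{along }J,
$$
and all weak subsequential limits of the bounded sequence
$\{x_{n+1}\}_{n\in J}$ lie in $\Omega$. Thus \eqref{vi} gives
$\limsup_{n\in J}\langle h,x_{n+1}-x^*\rangle\le0$. Now \eqref{key} shows
that $d_n\to0$ along $J$. By \eqref{lin}, also $d_{n+1}\to0$ along $J$.

Finally, for $n>\min J$ let $j(n)$ be the largest element of $J$ smaller
than $n$. Steps outside $J$ do not increase the error, and
$j(n)\to\infty$. Hence $d_n\le d_{j(n)+1}\to0$.
\end{proof}

\begin{remark}\label{credit}
The estimates in Lemmas \ref{L1} and \ref{L2} are of a standard kind. So
are the division of a residual by $\alpha_n$ and the use of weak limits in
\eqref{vi}. The return to the last exceptional index is due to Maing\'e
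\cite{Mainge}, whose exceptional indices are those with $d_{n+1}>d_n$. With
that choice, the case of an eventually nonincreasing error needs a second
weak limit argument, followed by Xu's lemma \cite{Xu}. The simplification
here comes from putting a part of the contraction factor into the
definition of $J$. The case of finite $J$ then becomes trivial, while the
unused part $c(1-c)d_n^2$ in \eqref{key} gives both boundedness and
convergence on $J$.
\end{remark}

\begin{remark}\label{general}
Conditions $(c_1)$, $(c_4)$ and $(c_6)$ served only to obtain \eqref{par}.
Theorem \ref{main} therefore holds under $(c_2)$, $(c_3)$, $(c_5)$ and
\eqref{par} alone. For instance, if $\lambda=1-k$, then
$1-s_n-t_n=(1-\delta_n)(1-\rho_n/4)$, so $(c_6)$ may be replaced by
$$
\lambda=1-k\quad\text{and}\quad\frac{\alpha_n}{\rho_n(4-\rho_n)}\to0 .
$$
For $k=0$ this covers a quasi-nonexpansive mapping used without averaging,
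which is the setting of \cite{Wang}.
\end{remark}

\section{Numerical examples}\label{examples}

Three scalar examples, all computable by hand, justify the corrections in
Remark \ref{reading}. In each of them $H_1=H_2=\mathbb R$, $A=I$,
$\theta=0$, and
$$
\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\frac{1-\alpha_n}2,\qquad
\delta_n=\frac12,\qquad\varepsilon_n=\alpha_n^2 .
$$
Thus $(c_1)$--$(c_5)$ hold and $u_n=x_n$. The mappings $T$ are continuous,
so $I-T$ is demiclosed at zero. In the runs that fail to approach $\Omega$,
the gradient $\nabla f(u_n)$ never vanishes, so the stopping rule of
\cite{Ber} plays no role.

\begin{ex}[The condition on $\rho_n$]\label{e1}
Let $C=\mathbb R$, $Q=\{0\}$, $T=I$, $g\equiv1$ and $x_1=1$. Then
$\Omega=\{0\}$, $\tau_n=\rho_n/2$ and
$$
x_{n+1}=\alpha_n+\Bigl(1-\alpha_n-\frac{\gamma_n\rho_n}{4}\Bigr)x_n ,
$$
where the coefficient of $x_n$ is positive. Suppose that
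$\rho_n\le K\alpha_n$ for some constant $K>0$ and all $n$. If
$x_n\ge1/(1+K)$, then
$$
x_{n+1}\ge\alpha_n+\frac{1-(1+K)\alpha_n}{1+K}=\frac1{1+K}.
$$
So $x_n\not\to0$. The condition $\alpha_n/\rho_n\to0$ can therefore be
neither deleted nor replaced by $\limsup\alpha_n/\rho_n\le\eta$, however
small $\eta>0$ is.
\end{ex}

\begin{ex}[The condition on $\lambda$]\label{e2}
Let $C=\mathbb R$, $Q=\{0\}$, $g\equiv0$, $\rho_n=2$ and $x_1=1$. The
mapping $Tx=-21x$ is $\frac{10}{11}$-demicontractive, because
$21^2=1+\frac{10}{11}\cdot22^2$. We have $\Omega=\{0\}$ and
$y_n=\frac12(1-22\lambda)x_n$, so
$$
x_n=\frac1n\Bigl(\frac{3-22\lambda}{4}\Bigr)^{n-1}.
$$
The value $\lambda=\frac1{22}$ satisfies $(c_6)$ and gives
$x_n=2^{1-n}/n\to0$. The value $\lambda=\frac12$ gives the unbounded
sequence $x_n=(-2)^{n-1}/n$. Hence it is not enough to assume
$\lambda\in(0,1)$.
\end{ex}

\begin{ex}[The brackets in $y_n$]\label{e3}
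The formula displayed in \cite{Ber} is
$$
y_n=P_C\bigl((1-\delta_n)u_n-\tau_n\nabla f(u_n)\bigr)
+\delta_nT_\lambda u_n .
$$
Let $C=Q=\{1\}$, $T=I$, $g\equiv2$ and $x_1=2$. Whatever $\tau_n$ is, this
formula gives $y_n=1+x_n/2$. Then $x_n=2$ for all $n\geq 1$, although
$\Omega=\{1\}$.
\end{ex}

\section{Conclusions}

1. The strong convergence theorem of \cite{Ber} follows from inequality
\eqref{key}, which is needed only at the steps where the error fails to
contract. The separate boundedness proof, the second recursion and the
lemma on real sequences can all be dispensed with.

2. Some restriction on $\lambda$ and on $\rho_n$ must be added to the
printed statement, as Examples \ref{e1} and \ref{e2} show. Our condition
$(c_6)$ asks less than the original proof uses: it allows $\rho_n\to4$, and
it allows $\rho_n\to0$ more slowly than $\alpha_n$.

3. The concluding section of \cite{Ber} asks for weaker conditions on the
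parameters. Remark \ref{general} provides one such set of conditions. We do
not claim that it is necessary for convergence.

\end{document}
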